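# An Optimal Zeroth-Order Method for Nonconvex Functions with Compressible Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function evaluations are needed to find an $\epsilon$-approximate stationary point of a smooth nonconvex function of $n$ variables whose gradients are $p$-compressible, $0<p<1$. The known bounds are $\mathcal O(s\log(n)\epsilon^{-2})$ and $\mathcal O(s\log\log(n/s)\epsilon^{-2})$, where $s$ is an effective sparsity level. We present a method that, with high probability, needs $\mathcal O(\log(1/\epsilon))$ evaluations plus a term depending only on $p$. This bound is independent of $n$ and optimal in $\epsilon$, and the method requires neither $p$ nor the Lipschitz constant of the gradient. For deterministic methods we find a sharp threshold $p^*\approx0.566$. Their optimal complexity is of order $\log(1/\epsilon)$ when $p<p^*$, and of order $\log(1/\epsilon)+\log n$ when $p>p^*$.

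**Keywords:** derivative-free optimization · nonconvex optimization · worst-case complexity · compressible gradients · lower bounds

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth, bounded below and possibly nonconvex. We want to find a point $x$ with $\|\nabla f(x)\|\le\epsilon$ using only values of $f$. Finite-difference methods achieve this with $\mathcal O(n\epsilon^{-2})$ evaluations [8]. Since the factor $n$ is prohibitive for large problems, several authors have reduced it by assuming that the gradients are sparse or nearly sparse [1, 4, 9, 11, 12].

Our starting point is the ZORO-FA method of Grapiglia and McKenzie [9], an adaptive version of ZORO [4]. When the gradients are $p$-compressible, it needs $\mathcal O(s\log(n)\epsilon^{-2})$ evaluations with high probability [9, Corollaries 3 and 4]. The best dependence on $n$ that we know of is due to Qiu and Tong [11]. Their method GraCe attains $\mathcal O(s\log\log(n/s)\epsilon^{-2})$ for Lipschitz continuous $f$, under a weaker sparsity assumption. These bounds all multiply the cost of a gradient estimate by the $\mathcal O(\epsilon^{-2})$ iterations of gradient descent.

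We show that, under the assumptions of [9], the dependence on $n$ can be removed and $\epsilon^{-2}$ can be replaced by $\log(1/\epsilon)$. For fixed Lipschitz constant, initial gap and $p$, the bounds compare as follows.

| Method or class of methods | Function evaluations |
|---|---|
| ZORO-FA [9] | $\mathcal O(s\log(n)\epsilon^{-2})$ |
| GraCe [11] | $\mathcal O(s\log\log(n/s)\epsilon^{-2})$ |
| Randomized, $0<p<1$ (this paper) | $\Theta(\log(1/\epsilon))$ |
| Deterministic, $p<p^*$ (this paper) | $\Theta(\log(1/\epsilon))$ |
| Deterministic, $p>p^*$ (this paper) | $\Theta(\log(1/\epsilon)+\log n)$ |

A single adaptive method attains the three new upper bounds. It also retains an $\mathcal O(n\epsilon^{-2})$ guarantee when the gradients are not compressible.

The analysis has two main ingredients. First, the compressibility assumption of [4, 9] is more rigid than it appears: one partial derivative dominates the gradient on all of $\mathbb R^n$, even without convexity. Second, this coordinate need not be identified. We give each coordinate a random label and recover only the label of the dominant one. That label defines a polygonal path on which bisection finds an approximate stationary point.

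Several tools come from earlier work. Labels are recovered by hashing with random signs, in the spirit of [5], followed by the adaptive ratio technique of Indyk, Price and Woodruff [10], which was adapted to finite differences in [11]. Chewi, Bubeck and Salim [6] proved that the complexity in one variable is $\Theta(\log(1/\epsilon))$. We use their lower bound, and our path search is a discrete counterpart of their bisection. Our deterministic lower bound uses a volume argument of Foucart, Pajor, Rauhut and Ullrich [7].

**Contents.** Section 2 establishes the structure of the function class and analyzes the subroutines. Section 3 states the method and bounds its oracle complexity. Section 4 contains the matching lower bounds.

## 2 Auxiliary Results

Throughout, $n\ge2$, function values are exact, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf 1_S$ for the indicator vector of $S\subset\{1,\dots,n\}$, $\mathbf 1$ for the vector of ones, and $|g|_{(j)}$ for the $j$-th largest modulus among the entries of $g$. A vector $g$ is *$p$-compressible* if
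$$|g|_{(j)}\le j^{-1/p}\|g\|,\qquad j=1,\dots,n.$$
We use the first three assumptions of [9]:

- **A1.** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$, where $L>0$.
- **A2.** $f\ge f_{\rm low}$ on $\mathbb R^n$ for some $f_{\rm low}\in\mathbb R$.
- **A3.** For some $p\in(0,1)$, every gradient $\nabla f(x)$ is $p$-compressible.

With $\zeta$ denoting the Riemann zeta function, let
$$q=\frac1{1-p},\qquad Z=\sum_{j=1}^nj^{-1/p},\qquad \mu_p=\sqrt{2-\zeta(2/p)}+1-\zeta(1/p),$$
$$\Gamma=\min\{q\log_2(8q),\ \log_2\log_2(4n)\}.$$
Comparison with integrals gives $Z\le\min\{q,1+\ln n\}\le2^\Gamma$. On $(0,1)$, the function $p\mapsto\mu_p$ is continuous and strictly decreasing, from $1$ to $-\infty$. We denote its unique zero by $p^*$. Numerically, $p^*\approx0.566$.

**Lemma 1.** *If $g$ is $p$-compressible, then*
$$|g|_{(1)}\ge0.59\|g\|,\qquad |g|_{(2)}\le0.5\|g\|,\qquad \|g\|_1\le Z\|g\|,\qquad |\mathbf 1^Tg|\ge\mu_p\|g\|.$$

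*Proof.* The second and third inequalities follow from the definition. Summing the squares of all entries but the largest gives
$$|g|_{(1)}^2\ge(2-\zeta(2/p))\|g\|^2\ge(2-\pi^2/6)\|g\|^2\ge0.59^2\|g\|^2.$$
The last inequality follows from this and $|\mathbf 1^Tg|\ge|g|_{(1)}-(\zeta(1/p)-1)\|g\|$. ∎

### 2.1 Structure of the Gradients

Define
$$U_i=\{x\in\mathbb R^n:|\partial_if(x)|>0.5\|\nabla f(x)\|\},\qquad i=1,\dots,n.$$
Under A1 and A3, Lemma 1 shows that these sets are open and disjoint, with union $\{x:\nabla f(x)\ne0\}$. It remains to exclude a change of the dominant index across the critical set. For this we use the planar case of Bates' version of Sard's theorem.

**Lemma 2** (Bates [2]). *If $F:\mathbb R^2\to\mathbb R$ has a Lipschitz continuous gradient, then its set of critical values $\{F(z):\nabla F(z)=0\}$ has Lebesgue measure zero.*

**Lemma 3.** *Suppose that A1 and A3 hold, and let $x\in U_i$ and $v\in\mathbb R^n$. There is a $C^1$ function $\psi:\mathbb R\to\mathbb R$ such that $y(b)=x+\psi(b)e_i+bv$ belongs to $U_i$ for every $b\in\mathbb R$, and*
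$$\psi'(b)=-\frac{\nabla f(y(b))^Tv}{\partial_if(y(b))}.\tag{1}$$

*Proof.* Let $F(a,b)=f(x+ae_i+bv)$ and $W=\{(a,b):x+ae_i+bv\in U_i\}$. The set $W$ is open and contains the origin, and $\partial_aF\neq0$ on $W$. Thus the values $F(a,0)$ with $a$ near zero fill a nondegenerate interval. By Lemma 2, there is $(a_0,0)\in W$ such that $c=F(a_0,0)$ is not a critical value of $F$.

Equation (1) is a differential equation with continuous right-hand side on $W$. By Peano's theorem, it has a maximal solution in $W$ with $\psi(0)=a_0$. Along this solution, $F(\psi(b),b)=c$ and $|\psi'(b)|\le2\|v\|$.

Suppose that its domain has a finite endpoint $\bar b$. Then $\psi(b)$ has a limit $\bar a$ as $b\to\bar b$, and $F(\bar a,\bar b)=c$. Since $c$ is not critical, $\nabla f$ does not vanish at $\bar y=x+\bar ae_i+\bar bv$. Hence $\bar y\in U_j$ for some $j$. As $U_j$ is open and $\bar y$ is a limit of points of $U_i$, we have $j=i$. Therefore $(\bar a,\bar b)\in W$ and the solution can be continued, a contradiction. ∎

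**Theorem 1.** *Suppose that A1 and A3 hold. There is an index $i^*$ such that, for all $x\in\mathbb R^n$ and all $j\ne i^*$,*
$$|\partial_{i^*}f(x)|\ge0.59\|\nabla f(x)\|,\qquad|\partial_jf(x)|\le0.5\|\nabla f(x)\|.\tag{2}$$

*Proof.* By Lemma 1, it suffices to show that at most one of the sets $U_i$ is nonempty. Suppose that $x\in U_i$ and $x'\in U_j$ with $i\ne j$.

Lemma 3 with $v=x'-x$ and $b=1$ gives a point of $U_i$ on the line $x'+\mathbb Re_i$. Apply Lemma 3 at that point with $v=e_j$, and also at $x'\in U_j$ with $v=e_i$. We obtain functions $\psi_1,\psi_2$ such that
$$x'+\psi_1(b)e_i+be_j\in U_i,\qquad x'+ae_i+\psi_2(a)e_j\in U_j\qquad\text{for all }a,b\in\mathbb R.$$
By (1) and Lemma 1, $|\psi_1'|,|\psi_2'|\le50/59$. Thus $\psi_1\circ\psi_2$ is a contraction of $\mathbb R$ and has a fixed point $a$. For $b=\psi_2(a)$, the point $x'+ae_i+be_j$ lies in $U_i\cap U_j$, which is empty. ∎

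Such a function may still depend nonlinearly on every variable. An example is $\cos\big(x_1+\sum_{j\ge2}j^{-1/p}\sin x_j\big)$, with the variables in any order.

The next lemma shows that the gradient is stable under steps that are short in the maximum norm. It allows us to move arbitrarily many coordinates at once, with a step size independent of $n$.

**Lemma 4.** *Suppose that A1 holds and that $\|\nabla f(z)\|_1\le\rho\|\nabla f(z)\|$ for all $z$. Let $G=\|\nabla f(x)\|>0$ and $\eta\in(0,1/2]$. If*
$$\|v\|_\infty\le\frac{\eta^2G}{16\rho L},$$
*then $\|\nabla f(x+v)-\nabla f(x)\|\le\eta G$.*

*Proof.* Suppose not. After shortening $v$, we may assume that $\|\nabla f(x+\tau v)-\nabla f(x)\|\le\eta G$ for $\tau\in[0,1]$, with equality at $\tau=1$. Put
$$w=\frac{\nabla f(x+v)-\nabla f(x)}{2L},\qquad E=f(x+v+w)-f(x+v)-f(x+w)+f(x).$$
Applying A1 to the two increments in direction $w$ gives
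$$E\ge(\nabla f(x+v)-\nabla f(x))^Tw-L\|w\|^2=\frac{\eta^2G^2}{4L}.$$
On the segments $[x,x+v]$ and $[x+w,x+w+v]$, the gradient has norm at most $(1+3\eta/2)G<2G$. Its $\ell_1$-norm there is therefore less than $2\rho G$. Integrating along these segments gives $E<4\rho G\|v\|_\infty\le\eta^2G^2/(4L)$, a contradiction. ∎

### 2.2 Search Along a Path

Fix a starting point $x_0$, a tolerance $\epsilon>0$ and an arbitrary guess $\sigma_0>0$ for $L$. For the analysis, let
$$\Delta=f(x_0)-f_{\rm low},\qquad\Lambda=\log_2\Big(2+\frac L{\sigma_0}+\frac{\sigma_0\Delta}{\epsilon^2}\Big).$$
The subroutines depend on an integer $m\ge1$ through
$$t=2^{-m}\epsilon/\sigma_0,\qquad\lambda=2^{-m}t\epsilon,\qquad M=8^m.\tag{3}$$
Note that $Lt\le2^{\Lambda-m}\epsilon$. If $m\ge\Lambda+6$, then
$$Lt\le\epsilon/64,\qquad\lambda\le t\epsilon/64,\qquad\lambda M\ge\Delta.\tag{4}$$

A *path* is a sequence $(y_l)_{l=-M}^M$ in $\mathbb R^n$ with $y_0=x_0$. We call it *admissible* if
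$$\min\{f(y_{l-1}),f(y_{l+1})\}<f(y_l)-\lambda\quad\text{whenever }|l|<M\text{ and }\|\nabla f(y_l)\|>\epsilon.$$

> **Procedure Search.** Given a path, let $\Phi(l)=f(y_l)+\lambda|l|$ and set $c:=0$. For $d=M/2,M/4,\dots,1$, replace $c$ by a minimizer of $\Phi$ over $\{c-d,c,c+d\}$. Return $y_c$.

**Lemma 5.** *Search uses at most $6m$ evaluations besides $f(x_0)$. If A2 holds, $m\ge\Lambda+6$ and the path is admissible, then $\|\nabla f(y_c)\|\le\epsilon$.*

*Proof.* There are $3m$ passes, each with two new evaluations. By (4), $\Phi(\pm M)\ge f_{\rm low}+\lambda M\ge\Phi(0)$.

Suppose that $\Phi(c)\le\Phi(c\pm2d)$ before the pass with value $d$, and let $c'$ be the new center. Each of $c'\pm d$ either was compared with $c'$ or equals one of $c\pm2d$. Since $\Phi(c')\le\Phi(c)$, we get $\Phi(c')\le\Phi(c'\pm d)$.

By induction, the final center satisfies $\Phi(c)\le\Phi(c\pm1)$, and clearly $|c|\le M-1$. Hence $f(y_{c\pm1})\ge f(y_c)-\lambda$, and admissibility gives the conclusion. ∎

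**Lemma 6.** *Suppose that A1–A3 hold and $m\ge\Lambda+6$.*

*(a) The path $y_l=x_0+lte_{i^*}$ is admissible.*

*(b) If $p<p^*$ and $m\ge\Lambda+6+\log_2(q/\mu_p)$, the path $y_l=x_0+lt\mathbf 1$ is admissible.*

*Proof.* Let $|l|<M$ and $\|\nabla f(y_l)\|>\epsilon$. In case (a), A1, (2) and (4) show that one neighbor of $y_l$ decreases $f$ by at least $0.59t\epsilon-Lt^2/2>\lambda$.

In case (b), $t\le\epsilon/(64qL)$. Lemma 4 with $\rho=q$ and $\eta=1/2$ gives $\|\nabla f\|>\epsilon/2$ on $[y_{l-1},y_{l+1}]$. By Lemma 1, the continuous function $\mathbf 1^T\nabla f$ has modulus greater than $\mu_p\epsilon/2$ on this segment, so its sign is constant. One neighbor therefore decreases $f$ by more than $t\mu_p\epsilon/2\ge\lambda$. ∎

For general $p$ we use a random path. Let $N=2M^2$ and draw independent uniform *labels* $\omega_1,\dots,\omega_n\in\{0,1\}^N$. Split each label into $2M$ blocks of $M$ bits, indexed by $l=-M+1,\dots,M$. For an index $i$, define the path $\mathcal P(i)$ by $y_0=x_0$ and
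$$y_l-y_{l-1}=t\mathbf 1_{S_l},\qquad S_l=\{j:\omega_j\text{ and }\omega_i\text{ agree on block }l\}.\tag{5}$$
Indices with equal labels define the same path. Each edge uses its own block of bits, so its direction is independent of the point from which it leaves.

**Lemma 7.** *Suppose that A1–A3 hold and $m\ge\Lambda+3\Gamma+6$. Then $\mathcal P(i^*)$ is admissible with probability at least $1-2^{-m}$.*

*Proof.* Every $S_l$ contains $i^*$, and it contains any other given index with probability $2^{-M}$. Since $m\ge2$, we have $2^m\le M/2$ and $2M\,2^{-M/2}\le2^{-m}$.

Suppose first that $\Gamma=\log_2\log_2(4n)$. Then $n\le2^{M/2}$. By a union bound, all the sets $S_l$ equal $\{i^*\}$, except with probability at most $2Mn2^{-M}\le2^{-m}$. Lemma 6(a) then applies.

Suppose now that $\Gamma=q\log_2(8q)$, and put $\eta=\frac12(8q)^{-q}=2^{-\Gamma-1}\le1/16$. Then
$$t\le\frac{2^{-3\Gamma-6}\epsilon}{L}\le\frac{\eta^2\epsilon}{16qL}.\tag{6}$$
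For any $y$, the set $H(y)=\{j:|\partial_jf(y)|>\eta\|\nabla f(y)\|\}$ has at most $\eta^{-2}\le2^m\le2^{M/2}$ elements.

Let $\bar y_l=y_{l-1}$ for $l\ge1$ and $\bar y_l=y_l$ for $l\le0$. This endpoint of the edge $[y_{l-1},y_l]$ is determined by the blocks other than block $l$. Conditioning on those blocks and taking a union bound over $l$, we find that
$$S_l\cap H(\bar y_l)\subset\{i^*\}\quad\text{for all }l,\tag{7}$$
except with probability at most $2M\,2^{M/2}2^{-M}\le2^{-m}$.

Assume (7). Let $|k|<M$ and $G=\|\nabla f(y_k)\|>\epsilon$. Take $l\in\{k,k+1\}$ and $z\in[y_{l-1},y_l]$. By (6) and Lemma 4, both $\nabla f(z)$ and $\nabla f(\bar y_l)$ lie within $\eta G$ of $\nabla f(y_k)$. Thus, for $j\in S_l\setminus\{i^*\}$,
$$|\partial_jf(z)|\le|\partial_jf(\bar y_l)|+2\eta G\le\eta(1+\eta)G+2\eta G\le4\eta G.$$
We combine this with A3 at $z$, where $\|\nabla f(z)\|\le2G$:
$$\sum_{j\in S_l\setminus\{i^*\}}|\partial_jf(z)|\le2G\int_0^\infty\min\{2\eta,u^{-1/p}\}\,du=2Gq(2\eta)^{1/q}=\frac G4.$$
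Let $\chi\in\{-1,1\}$ be the sign of $\partial_{i^*}f(y_k)$. By (2), $\chi\,\partial_{i^*}f(z)\ge(0.59-\eta)G>G/2$. Hence $\chi\nabla f(z)^T\mathbf 1_{S_l}>G/4$ on both edges at $y_k$. Integration gives
$$f(y_{k-\chi})<f(y_k)-t\epsilon/4\le f(y_k)-\lambda.\qquad∎$$

### 2.3 Locating the Dominant Coordinate

In this subsection, $g=\nabla f(x_0)$ and $G=\|g\|$. Let $D(0)=0$ and, for $u\ne0$,
$$D(u)=\frac{f(x_0+hu)-f(x_0)}h,\qquad h=\frac t{\|u\|^2}.$$
If $G>\epsilon$ and $m\ge\Lambda+6$, then A1 and (4) give
$$|D(u)-g^Tu|\le Lt/2\le G/100.\tag{8}$$
We will use Hoeffding's inequality: for independent uniform signs $\xi_j$, we have $\mathbb P(|\sum_jc_j\xi_j|>a)\le2e^{-a^2/(2\|c\|^2)}$.

We begin with a deterministic rule. For each $m$, fix a matrix $A\in\{-1,1\}^{m\times n}$ such that
$$\Big|\frac1m\sum_{r=1}^mA_{rj}A_{rj'}\Big|\le2\sqrt{\frac{\ln n}m}\qquad\text{for all }j\ne j'.$$
A uniformly random matrix violates this with probability at most $\binom n2\,2n^{-2}<1$. So such a matrix exists, and it can be found without evaluating $f$. Denoting its rows by $a_r$, let
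$$\hat g_j=\frac1m\sum_{r=1}^mA_{rj}D(a_r),\qquad\hat\imath\in\arg\max_j|\hat g_j|.\tag{9}$$

**Lemma 8.** *Suppose that A1–A3 hold, $G>\epsilon$ and $m\ge\Lambda+6+10^4q^2\ln n$. Then $\hat\imath=i^*$.*

*Proof.* By (8) and $\|g\|_1\le qG$,
$$|\hat g_j-g_j|\le2qG\sqrt{\ln(n)/m}+G/100\le0.03G.$$
By (2), $|\hat g_{i^*}|\ge0.56G$, whereas $|\hat g_j|\le0.53G$ for $j\ne i^*$. ∎

The next procedure recovers only the label of $i^*$, at a cost independent of $n$. Its second step is the ratio technique of [10].

> **Procedure Locate.**
>
> **Step 1.** Let $\beta(j)\in\{0,1\}^m$ consist of the first $m$ bits of $\omega_j$, and let $R=10^4m$. Draw independent uniform signs $\xi_{r,\beta}$ for $1\le r\le R$ and $\beta\in\{0,1\}^m$. With $[u_r]_j=\xi_{r,\beta(j)}$, compute
> $$\hat w_\beta=\frac1R\sum_{r=1}^R\xi_{r,\beta}D(u_r).$$
> Choose $\hat\beta$ maximizing $|\hat w_\beta|$. Set $V:=\{j:\beta(j)=\hat\beta\}$ and $b:=m$.
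>
> **Step 2.** While $b<N$ and $|V|>1$, do the following. Set $b'=\min\{\lceil b/2\rceil,N-b\}$, and let $d_j\in\{0,\dots,2^{b'}-1\}$ be the integer formed by bits $b+1,\dots,b+b'$ of $\omega_j$. Compute
> $$D_0=2^{-b'}D(2^{b'}\mathbf 1_V),\qquad D_1=D\Big(\sum_{j\in V}d_je_j\Big).$$
> Let $\hat d$ be an integer nearest to $D_1/D_0$, or $0$ if $D_0=0$. Set $V:=\{j\in V:d_j=\hat d\}$ and $b:=b+b'$.
>
> **Step 3.** Return any $\hat\jmath\in V$, or $\hat\jmath=1$ if $V$ is empty.

**Lemma 9.** *Locate uses at most $(10^4+24)m$ evaluations besides $f(x_0)$. Suppose that A1–A3 hold, $G>\epsilon$ and $m\ge\Lambda+4\Gamma+31$. Then $\omega_{\hat\jmath}=\omega_{i^*}$ with probability at least $1-\frac12\,2^{-m/4}$ over the labels and signs.*

*Proof.* Each pass of Step 2 either reaches $b=N$ or multiplies $b$ by at least $3/2$. Since $(3/2)^{12m}>2^{7m}\ge N$, there are at most $12m$ passes. This proves the count.

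Consider Step 1. Let $w_\beta=\sum_{j:\beta(j)=\beta}g_j$, and let $w^0_\beta$ be a term of largest modulus in this sum, or zero if the sum is empty. With $\kappa_\beta=\sum_{j:\beta(j)=\beta}|g_j|$, we have
$$(w_\beta-w_\beta^0)^2\le\kappa_\beta(\kappa_\beta-|w^0_\beta|)\le\sum_{j:\beta(j)=\beta}|g_j|(\kappa_\beta-|g_j|)=\sum_{\substack{j\ne j'\\\beta(j)=\beta(j')=\beta}}|g_j||g_{j'}|.$$
Hence $\mathbb E\|w-w^0\|^2\le2^{-m}Z^2G^2$. By Markov's inequality, $\|w-w^0\|\le G/100$ except with probability at most $10^4Z^22^{-m}$. For such labels, (2) and $\|w^0\|\le G$ give
$$\|w\|\le1.01G,\qquad|w_{\beta(i^*)}|\ge0.58G,\qquad|w_\beta|\le0.51G\quad\text{for }\beta\ne\beta(i^*).$$

Fix such labels. For each $\beta$,
$$\frac1R\sum_r\xi_{r,\beta}\,g^Tu_r-w_\beta=\frac1R\sum_r\sum_{\beta'\ne\beta}\xi_{r,\beta}\xi_{r,\beta'}w_{\beta'},$$
and the products of signs on the right are independent uniform signs. The modulus of this quantity exceeds $0.02G$ with probability at most
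$$2\exp\Big(-\frac{R\,(0.02)^2}{2\,(1.01)^2}\Big)\le2\cdot4^{-m}.$$
By (8) and a union bound, $|\hat w_\beta-w_\beta|\le0.03G$ for all $\beta$, except with probability at most $2\cdot2^{-m}$. When these estimates hold, $\hat\beta=\beta(i^*)$.

Now consider Step 2. For $m\le b\le N$, let $V_b$ be the set of indices whose labels agree with $\omega_{i^*}$ on the first $b$ bits, and let $\tau_b=\sum_{j\in V_b\setminus\{i^*\}}|g_j|$. Then $\mathbb E\tau_b\le2^{-b}ZG$. By Markov's inequality,
$$2^{\lceil b/2\rceil}\tau_b\le G/10\qquad\text{for all }m\le b\le N,\tag{10}$$
except with probability at most $10\sqrt2Z\sum_{b\ge m}2^{-b/2}\le49Z2^{-m/2}$.

If (10) holds and a pass begins with $V=V_b$, then (2) and (8) yield
$$|D_0|\ge0.59G-\tau_b-\frac G{100}\ge0.48G,\qquad|D_1-d_{i^*}D_0|\le2^{b'}\tau_b+\frac{2G}{100}\le0.12G.$$
Thus $\hat d=d_{i^*}$ and the pass ends with $V=V_{b+b'}$. By induction, if Step 1 succeeds and (10) holds, the procedure stops with $V=V_N$ or $V=\{i^*\}$. In both cases $\omega_{\hat\jmath}=\omega_{i^*}$.

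Finally, $\Lambda\ge1$ implies $Z\le2^\Gamma\le2^{m/4}/256$. The total failure probability is therefore at most
$$10^4Z^22^{-m}+2\cdot2^{-m}+49Z2^{-m/2}\le\tfrac12\,2^{-m/4}.\qquad∎$$

## 3 New Method and its Complexity

The method tries the three paths of Section 2.2 and then doubles $m$. It needs no knowledge of $L$, $p$ or $f_{\rm low}$.

As a safeguard, it also runs the finite-difference method DFQRM of [8]. That method is deterministic, does not require $L$, and under A1 and A2 generates an $\epsilon$-approximate stationary point within $\mathcal O(n\epsilon^{-2})$ evaluations.

> **Algorithm 1.** Adaptive path search.
>
> **Step 0.** Given $x_0\in\mathbb R^n$, $\epsilon>0$ and $\sigma_0>0$, evaluate $f(x_0)$, initialize DFQRM at $x_0$, and set $m:=1$.
>
> **Step 1.** Define $t$, $\lambda$ and $M$ by (3).
>
> **Step 2.** Apply Search to the path $y_l=x_0+lt\mathbf 1$.
>
> **Step 3.** Compute $\hat\imath$ by (9) and apply Search to the path $y_l=x_0+lte_{\hat\imath}$.
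>
> **Step 4.** Draw new labels, compute $\hat\jmath$ by Locate, and apply Search to $\mathcal P(\hat\jmath)$.
>
> **Step 5.** Advance DFQRM by $m$ function evaluations. Set $m:=2m$ and go to Step 1.

The *iterates* are $x_0$, the points returned by Search, and the iterates of DFQRM. Following [9], we measure the number $FE(\epsilon)$ of evaluations made until the first iterate with gradient norm at most $\epsilon$. Omitting Step 4 gives the *deterministic variant*.

One round of Steps 1–5 costs at most $C_0m$ evaluations, where $C_0=10^4+44$. Therefore, for any $\bar m\ge1$, the first round with $m\ge\bar m$ is completed within
$$1+4C_0\bar m\tag{11}$$
evaluations.

**Remark 1.** We count function evaluations only, and we have not optimized the constants. The arithmetic in Step 4 takes $n2^{\mathcal O(m)}$ operations. For fixed $p$ and the values of $m$ below, this is polynomial in $1/\epsilon$, but of high degree.

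### 3.1 Oracle Complexity Without Compressible Gradients

The following guarantee is inherited from [8].

**Proposition 1.** *Suppose that A1 and A2 hold. Then every run of Algorithm 1 satisfies $FE(\epsilon)=\mathcal O(n\epsilon^{-2})$.*

*Proof.* Apply (11) with $\bar m$ equal to one plus the number of evaluations needed by DFQRM. ∎

### 3.2 Oracle Complexity Assuming Compressible Gradients

We can now prove the main result.

**Theorem 2.** *Suppose that A1–A3 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$FE(\epsilon)\le1+4C_0\big(\Lambda+4\Gamma+31+4\log_2(1/\delta)\big).$$
*Consequently, with an absolute implied constant,*
$$\mathbb E[FE(\epsilon)]=\mathcal O\left(\log\Big(2+\frac L{\sigma_0}+\frac{\sigma_0\Delta}{\epsilon^2}\Big)+\min\Big\{\frac1{1-p}\log\frac8{1-p},\ \log\log(4n)\Big\}\right).$$

*Proof.* If $\|\nabla f(x_0)\|\le\epsilon$, there is nothing to prove. Otherwise, consider the first round with $m\ge\Lambda+4\Gamma+31+4\log_2(1/\delta)$.

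By Lemmas 7 and 9, the path $\mathcal P(i^*)$ is admissible and $\omega_{\hat\jmath}=\omega_{i^*}$, except with probability at most
$$2^{-m}+\tfrac12\,2^{-m/4}\le2^{-m/4}\le\delta.$$
When both events occur, $\mathcal P(\hat\jmath)=\mathcal P(i^*)$. By Lemma 5, Step 4 then returns a point with gradient norm at most $\epsilon$. The first bound follows from (11), and integrating the tail gives the second. ∎

The next bounds hold for every outcome of the random choices.

**Theorem 3.** *Suppose that A1–A3 hold. Then Algorithm 1 and its deterministic variant satisfy*
$$FE(\epsilon)\le1+4C_0\big(\Lambda+6+10^4q^2\ln n\big).$$
*If $p<p^*$, they also satisfy*
$$FE(\epsilon)\le1+4C_0\big(\Lambda+6+\log_2(q/\mu_p)\big).$$

*Proof.* Assume that $\|\nabla f(x_0)\|>\epsilon$. By Lemmas 8, 6(a) and 5, Step 3 succeeds once $m\ge\Lambda+6+10^4q^2\ln n$. If $p<p^*$, Lemmas 6(b) and 5 show that Step 2 succeeds once $m\ge\Lambda+6+\log_2(q/\mu_p)$. Now apply (11). ∎

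**Remark 2.** For fixed $\theta$, the effective sparsity $s=s(\theta,p)$ of [9] is of order $q^2$ as $p\to1$. The first bound of Theorem 3 thus replaces the product $s\log(n)\cdot\epsilon^{-2}$ by the sum $s\log n+\log(1/\epsilon)$, without randomization. Neither theorem needs Assumptions A4 and A5 of [9].

### 3.3 Oracle Complexity Under Relaxed Compressibility

The proof of Theorem 1, and hence the logarithmic rate, uses the normalization in A3. Independence of the dimension holds more generally. Consider the following assumption.

- **A3′.** There are $p\in(0,1)$ and $C\ge1$ such that $|\nabla f(x)|_{(j)}\le Cj^{-1/p}\|\nabla f(x)\|$ for all $x$ and $j$.

Let $\bar s$ be the least positive integer with $3C\sum_{j=\bar s+1}^\infty j^{-1/p}\le1/8$. It depends only on $C$ and $p$. We analyze the stochastic three points method of [3], in which $x_{k+1}$ minimizes $f$ over $\{x_k,x_k\pm\alpha z_k\}$. We take the $z_k$ independent and uniform on $\{-1,1\}^n$. Unlike Algorithm 1, this method uses the problem constants to set its step size.

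**Proposition 2.** *Suppose that A1, A2 and A3′ hold, and let $\alpha=\epsilon/(2048\bar sCqL)$. Then $T=\inf\{k:\|\nabla f(x_k)\|\le\epsilon\}$ satisfies*
$$\mathbb E[T]\le\frac{64\Delta}{3\alpha\epsilon}=\mathcal O(\bar sCqL\Delta\epsilon^{-2}).$$

*Proof.* Let $g=\nabla f(x_k)$ with $G=\|g\|>\epsilon$, and let $\|v\|_\infty\le\alpha$. Lemma 4 with $\rho=Cq$ and $\eta=1/(8\sqrt{2\bar s})$ gives $\|\nabla f(x_k+v)-g\|\le\eta G$. Separating the $\bar s$ largest entries of each of the two gradients from the remaining entries, we obtain
$$\|\nabla f(x_k+v)-g\|_1\le\sqrt{2\bar s}\,\eta G+3CG\sum_{j>\bar s}j^{-1/p}\le G/4.$$
Given $x_k$, we have $\mathbb E(g^Tz_k)^2=G^2$ and $\mathbb E(g^Tz_k)^4\le3G^4$. By the Paley–Zygmund inequality, $|g^Tz_k|\ge G/2$ with probability at least $3/16$. In that case one of the two trial steps decreases $f$ by at least $\alpha G/4$. Since the method is monotone,
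$$\mathbb E[f(x_k)-f(x_{k+1})]\ge\tfrac3{64}\alpha\epsilon\,\mathbb P(T>k).$$
Summing over $k$ and using A2 completes the proof. ∎

## 4 Lower Complexity Bounds

Fix $n$, $p$, $L$, $\Delta$ and $\epsilon$, and put $K=L\Delta/\epsilon^2$. Let $\mathcal F$ be the class of functions satisfying A1, A3 and $f(0)-\inf f\le\Delta$.

Let $Q_{\rm det}$ be the least $T$ for which some deterministic method has, for every $f\in\mathcal F$, an $\epsilon$-approximate stationary point among its first $T$ evaluation points. Define $Q_{\rm ran}$ likewise for randomized methods with success probability at least $1/2$. The methods may know all five parameters.

The dependence on $K$ comes from the univariate case.

**Lemma 10** (Lemma 1 and Theorem 5 in [6]). *There are absolute constants $c,K_0>0$ such that the following holds for $K\ge K_0$. Consider the functions $\phi:\mathbb R\to\mathbb R$ with $L$-Lipschitz derivative and $\phi(0)-\inf\phi\le\Delta$. A randomized method that finds a point with $|\phi'|\le\epsilon$ with probability at least $1/2$ for each such $\phi$ needs at least $c\log K$ queries, even if each query returns both $\phi$ and $\phi'$.*

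For the dependence on $n$, we hide a compressible vector in the kernel of the queries. The packing step follows [7, Lemma 2.4].

**Lemma 11.** *Let $p\in(p^*,1)$. There is $B=B(p)>1$ such that, whenever $T\ge1$ and $n>B^T$, the kernel of every $Y\in\mathbb R^{T\times n}$ contains a nonzero $p$-compressible vector.*

*Proof.* The inequality $\mu_p<0$ is equivalent to $(\zeta(1/p)-1)^2+\zeta(2/p)-1>1$. Hence there is $k\ge2$ for which the vector $w\in\mathbb R^k$ given by
$$w_1=\sum_{r=2}^kr^{-1/p},\qquad w_r=-r^{-1/p}\quad(2\le r\le k)$$
satisfies $\|w\|>1$. Its entries sum to zero, and $|w|_{(r)}=r^{-1/p}$ for $2\le r\le k$. Choose $\nu>0$ with
$$\|w\|-\nu\ge1+\nu(k+1)^{1/p}.\tag{12}$$
Put $\gamma=\nu^p/\|w\|_p^p$ and $B=k(1+2/\gamma)^{1/p}$, where $\|v\|_p^p=\sum_j|v_j|^p$.

If $Y=0$, take $e_1$. Otherwise, define on the range of $Y$ the function
$$\mathcal N(y)=\min\{\|v\|_p^p:Yv=y\}.$$
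It is subadditive, $\mathcal N(\tau y)=|\tau|^p\mathcal N(y)$, and every column satisfies $\mathcal N(Ye_j)\le1$. The ball $\{\mathcal N\le\varrho\}$ has finite positive volume in the range of $Y$, proportional to $\varrho^{\operatorname{rank}(Y)/p}$.

Take a maximal family of columns with pairwise $\mathcal N$-distances greater than $\gamma$. The balls of radius $\gamma/2$ around them are disjoint and lie in the ball of radius $1+\gamma/2$. So the family has at most $(1+2/\gamma)^{T/p}$ members.

Every column is within $\gamma$ of some member. As $n>B^T$, there are a member $y$ and distinct indices $j_1,\dots,j_k$ with $\mathcal N(Ye_{j_r}-y)\le\gamma$ for all $r$. Let $\bar w=\sum_rw_re_{j_r}$. Because $\sum_rw_r=0$,
$$\mathcal N(Y\bar w)=\mathcal N\Big(\sum_{r=1}^kw_r(Ye_{j_r}-y)\Big)\le\gamma\|w\|_p^p=\nu^p.$$
Thus $a=\bar w-v$ belongs to $\ker Y$ for some $v$ with $\|v\|\le\|v\|_p\le\nu$. In particular, $\|a\|\ge\|w\|-\nu>0$.

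For $2\le r\le k$,
$$|a|_{(r)}\le r^{-1/p}+\nu\le(1+\nu k^{1/p})r^{-1/p}.$$
For $r>k$,
$$|a|_{(r)}\le|v|_{(r-k)}\le\nu(r-k)^{-1/p}\le\nu(k+1)^{1/p}r^{-1/p}.$$
By (12), both bounds are at most $\|a\|r^{-1/p}$. The case $r=1$ is trivial. ∎

**Theorem 4.** *Let $n\ge2$ and $K\ge\max\{K_0,2\}$. With implied constants depending only on $p$,*
$$Q_{\rm ran}=\Theta(\log K)\quad\text{for all }p\in(0,1),\qquad Q_{\rm det}=\begin{cases}\Theta(\log K),&p<p^*,\\\Theta(\log K+\log n),&p>p^*.\end{cases}$$

*Proof.* For the upper bounds, apply Theorems 2 and 3 with $x_0=0$ and $\sigma_0=L$, so that $\Lambda\le\log_2(3+K)$. The points found in their proofs are evaluation points.

Every function $f(x)=\phi(x_1)$ satisfies A3. A method for $\mathcal F$ therefore yields a univariate method, which can use $\phi'$ to select the successful point. By Lemma 10, $Q_{\rm det}\ge Q_{\rm ran}\ge c\log K$.

Finally, let $p>p^*$ and $T=Q_{\rm det}\ge1$, and suppose that $n>B^T$. Run an optimal deterministic method, answering each of its first $T$ queries with zero. Let $Y$ have these query points as rows. By Lemma 11, $\ker Y$ contains a $p$-compressible unit vector $a$. Consider
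$$f(x)=\frac L2(a^Tx)^2+2\epsilon\,a^Tx.$$
Its gradients are multiples of $a$, it satisfies A1, and $f(0)-\inf f=2\epsilon^2/L\le\Delta$. Hence $f\in\mathcal F$.

At all $T$ query points, $f=0$ and $\|\nabla f\|=2\epsilon$. The method therefore makes these same queries on $f$ and fails, a contradiction. We conclude that $Q_{\rm det}\ge\ln n/\ln B$. ∎

## 5 Conclusion

Under the compressibility assumption of [9], an $\epsilon$-approximate stationary point of a smooth nonconvex function can be found with a number of evaluations that is logarithmic in $1/\epsilon$ and independent of the dimension. This rate is optimal, and Algorithm 1 attains it without knowing the problem constants. Randomization is unnecessary for $p<p^*$. For $p>p^*$, dispensing with it costs an additive term of exact order $\log n$.

Two questions remain open. At the single exponent $p=p^*$, our bounds place the deterministic complexity between orders $\log K$ and $\log K+\log n$. We also do not know the optimal growth of the additive term in Theorem 2 as $p\to1$.
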